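# Linear Bandits under Sliding-Window Budgets: Window-Free Regret and the Price of Horizon Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the window length affects regret in linear bandits when every $w$ consecutive actions must respect $m$ known budgets. Hosseini, Abbasi-Yadkori and Vakili (2026) guarantee regret $\widetilde O(d\sqrt T+dw)$ for this problem. When $w$ divides $T$ and $d\ge3$, we show that the minimax regret is
$$\widetilde\Theta\Big(\min\big\{T,\ d\sqrt T+\min\{m,w\}\min\{d,T/w\}\big\}\Big).$$
For fixed $d$ and $m$, this is $\widetilde\Theta(\sqrt T)$ at every window length, including $w=T$. When $w$ does not divide $T$, the first actions commit the learner to a spending pattern that it cannot cheaply undo. For fixed $d\ge4$ and $m\ge2$, we find the minimax rate for every pair $(w,T)$. If the horizon ends near the middle of a window, the rate is $\widetilde\Theta(\sqrt T+\min\{w,T^{2/3}\})$. The upper bounds allow discrete action sets, keep every window feasible, and compete with the exact offline optimum.

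## 1 Introduction

Rate limits, exposure caps and rolling cost limits restrict what a decision maker may spend over any $w$ consecutive rounds. If action $x$ consumes resources $g(x)\in\mathbb R_+^m$, these restrictions read
$$\sum_{i=t-w+1}^{t}g(x_i)\le B,\qquad t=w,\dots,T.\tag{1}$$

Hosseini et al. (2026) introduced linear bandits under exact sliding-window constraints, with budgets as their leading example. They prove regret $\widetilde O(d\sqrt T+\tau d+w)$ for convex, cyclically invariant constraints and $\widetilde O(d\sqrt T+dD+w)$ in general. The diameters $\tau$ and $D$ count the rounds needed to move between histories. For budgets both are of order $w$, so the bounds say nothing once $w\ge T/d$.

They also list $\Omega(w)$ among the lower-bound scales (their Remark H.8), based on a budget under which stationary play loses $w/4$. That example does not limit a learner that plays non-stationary sequences. We ask how much of the dependence on $w$ is real. The answer has three parts: *geometry*, *reachability* and *commitment*.

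Offline, we show that a $w$-periodic trajectory is exactly optimal at every horizon (Theorem 4.1). We then show that periodic trajectories can be rearranged so that any one can follow any other after giving up $\widetilde O(d+m)$ actions (Theorem 4.2).

Online, a change of plan therefore takes $w$ rounds but need not cost $w$ in reward. This gives matching bounds in all four parameters when $w\mid T$ (Theorems 5.1 and 5.2).

When $w\nmid T$, the first $T\bmod w$ positions of the period occur once more than the others. The learner must fill them before it knows which plan is best. This commitment has a cost even though all viable histories communicate (Theorems 6.1 and 6.2).

The paper makes three contributions. **(i)** It gives an exact periodic reduction and a low-loss switching construction, neither of which needs convexity. **(ii)** It replaces the term $dw$ by the optimal term $\min\{m,w\}\min\{d,T/w\}$. **(iii)** It shows that, for fixed $d$ and $m$, the additive $w$ is unavoidable up to $w=T^{2/3}$ at misaligned horizons and is avoidable beyond that point.

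## 2 Related Work

**Table 1.** Regret for fixed $d\ge4$ and $m\ge2$, up to logarithms, with $r=T\bmod w$. The last two columns are minimax rates.

| Window length | Upper bound of Hosseini et al. | This work, $r=0$ | This work, $w/4\le r\le3w/4$ |
|---|---|---|---|
| $w\le T^{1/2}$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| $T^{1/2}\le w\le T^{2/3}$ | $w$ | $\sqrt T$ | $w$ |
| $T^{2/3}\le w\le T$ | $w$ | $\sqrt T$ | $T^{2/3}$ |

**Sliding windows and memory.** The closest work is Hosseini et al. (2026), whose model and benchmark we use. Their Theorems 5.4 and 6.5 are the best previous bounds we know for (1). They propose periodic policies for nonconvex action sets as a research direction. Liu and Jia (2026) prove that a term of order $d$ times the memory length is necessary when past actions change the rewards. In our setting, past actions change only what is feasible.

**Bandits with knapsacks.** Badanidiyuru et al. (2018) and Agrawal and Devanur (2016) study budgets over the whole horizon, with unknown costs, through a linear relaxation. Rounding that relaxation separately in each window can lose reward in each of the $T/w$ windows. We compete with the best integral window.

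**Rearrangements.** Steinitz-type rearrangements have long been used in scheduling (Sevastianov, 1994). We use the prefix-discrepancy theorem of Banaszczyk (2012) and the transference argument of Chobanyan (1994). These control deviations additively, whereas (1) permits no excess. We absorb the deviations by discarding a few actions, chosen by proportional fairness (Kelly, 1997).

**Design and costly information.** Our algorithms use phased elimination (Lattimore and Szepesvári, 2020) with volumetric spanners (Hazan et al., 2014; Bhaskara et al., 2023). The exponent $2/3$ comes from a trade-off familiar in partial monitoring, where informative actions are costly (Bartók et al., 2014). Here the window constraint creates that trade-off under ordinary bandit feedback.

## 3 Problem Formulation

The learner knows a subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$, costs $g:\mathcal X\to\mathbb R^m_+$, budgets $B\in\mathbb R_+^m$, and integers $1\le w\le T$. In round $t$ it plays $x_t\in\mathcal X$ and observes $Y_t=\langle\theta^\star,x_t\rangle+\eta_t$. Here $\|\theta^\star\|_2\le1$ and the noise is conditionally mean-zero and $1$-sub-Gaussian. A policy is *admissible* if (1) holds coordinatewise almost surely.

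**Assumption 3.1.** There is a free action $\bot\in\mathcal X$ with $g(\bot)=0$.

For $m=1$, this holds after subtracting the minimum of $g$, provided the minimum is attained. The model therefore contains the aggregate-budget, exponential, $\ell_p$ and convex-risk constraints of Hosseini et al. Their reset argument (Proposition F.4) applies coordinatewise and gives $D\le2(w-1)$.

A *word* is a finite sequence $u=u_1\cdots u_n$ of actions, called its letters. Write
$$|u|=n,\qquad \phi(u)=\sum_iu_i,\qquad g(u)=\sum_ig(u_i),\qquad f(u)=\langle\theta^\star,\phi(u)\rangle .$$
The feasible windows form $\mathcal C=\{u\in\mathcal X^w:g(u)\le B\}$. To *drop* a letter is to replace it by $\bot$. This raises no cost and moves $\phi$ by at most $2$.

Let $V_T$ be the supremum of $f$ over feasible words of length $T$. The regret of a policy $\pi$ is $\operatorname{Reg}^{\rm off}_\pi=V_T-\mathbb E f(x_1\cdots x_T)$. The minimax regret is
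$$\mathfrak R=\sup_{\mathcal X,g,B}\ \inf_{\pi\text{ admissible}}\ \sup_{\theta^\star,\text{ noise}}\operatorname{Reg}^{\rm off}_\pi .$$
Throughout,
$$T=qw+r,\qquad 0\le r<w,\qquad \bar r=w-r,\qquad \Lambda=\log(3dmT).$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide universal constants and powers of $\Lambda$.

## 4 Geometry: Periodic Optima and Paced Words

Write a window as $u=ab$ with $|a|=r$ and $|b|=\bar r$. Repeating it until round $T$ earns
$$\Phi(u)=(q+1)f(a)+qf(b).$$

**Theorem 4.1.** *For every nonempty cyclically invariant set $\mathcal C\subseteq\mathcal X^w$, convex or not,*
$$V_T=\sup_{u\in\mathcal C}\Phi(u)\le\frac Tw\sup_{u\in\mathcal C}f(u)+2\min\{r,\bar r\}.$$

A learner must also move between periodic trajectories. Call a word *paced* if each of its length-$w$ windows costs at most $B$, and each prefix and suffix of length $t\le w$ costs at most $tB/w$.

**Theorem 4.2.** *Concatenations of paced words are paced. For every $u\in\mathcal C$ and $N\le T$, there is a paced word $P_N(u)$ of length $N$ with*
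$$\Big\|\phi(P_N(u))-\frac Nw\phi(u)\Big\|_2\le\mu,\qquad \mu=O\big(\min\{w,\ d+m\Lambda^2\}\big).$$

Individual costs need not be small relative to $B$. Appendix B proves both theorems.

## 5 Reachability: Learning at Aligned Horizons

Define
$$\Psi=\min\big\{T,\ d\sqrt T+\min\{m,w\}\min\{d,q\}\big\}.$$

### 5.1 Paced Elimination

The learner keeps a set of candidate windows, called *plans*. In each phase it plays a paced word built from the surviving plans, estimates their values, and eliminates the poor ones. When the horizon contains many windows, it tests $2d$ plans one after another. When the horizon contains few, it interleaves them so that they share one reserve of unused budget.

**Theorem 5.1.** *Paced elimination is admissible and satisfies*
$$\operatorname{Reg}^{\rm off}_\pi\le\widetilde O(\Psi)+2\min\{r,\bar r\}.$$

### 5.2 Why the Number of Budgets Matters

With many budgets, testing a single action can block a whole group of other actions for an entire window.

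**Theorem 5.2.** *For $d\ge3$ and all $m,w,T$, we have $\mathfrak R=\Omega(\Psi/\log d)$.*

Thus $\mathfrak R=\widetilde\Theta(\Psi)$ whenever $w\mid T$ and $d\ge3$. The term $dw$ is attained when $m\ge w$ and $T\ge dw$. For $m\le\sqrt T$, the rate is that of an unconstrained linear bandit. Appendix C contains the full algorithm and both proofs.

## 6 Commitment: Learning at Misaligned Horizons

For $p\ge1$, define
$$\Xi_p=\min\big\{r,\ \bar r,\ pq\sqrt w+(pq\bar r)^{2/3}\big\}.$$

### 6.1 Why Reachability Is Insufficient

Our hard instance has two periodic plans that spend different resources early in the period. Once the learner starts one, it must either continue it or waste budget. Unless it identifies the better plan within the first $r$ rounds, it pays for the wrong start.

**Theorem 6.1.** *Let $d\ge4$, $m\ge2$ and $p=\min\{\lfloor d/4\rfloor,\lfloor m/2\rfloor\}$. Then $\mathfrak R=\Omega(\Xi_p)$. The bound holds for a polytope $\mathcal X$ with linear costs, and also for its vertex set.*

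The polytope instance is convex and cyclically invariant, with transition diameter $\tau=w-1$.

### 6.2 Learning within the First Window

Our second algorithm, *learn-and-repeat*, assembles the first window from scaled-down copies of surviving plans. It moves a few of their late actions forward to observe them in time. It then repeats that window until round $T$.

**Theorem 6.2.** *For $r\ge1$, learn-and-repeat is admissible and satisfies*
$$\operatorname{Reg}^{\rm off}_\pi=\widetilde O\big(dq\sqrt w+(dq\bar r)^{2/3}+q(d+m)^2\big).$$

**Corollary 6.3.** *Let $d\ge4$, $m\ge2$ and $m=\Theta(d)$, which includes any fixed such pair. For all $w\le T$,*
$$\mathfrak R=\widetilde\Theta\big(\min\{T,\ d\sqrt T+\Xi_d\}\big).$$
*Moreover, $\Xi_d=O(\min\{w,(dT)^{2/3}\})$, and this order is attained when $w/4\le r\le3w/4$.*

The exponent $2/3$ already appears with one budget.

**Proposition 6.4.** *Let $w$ be even and $T=3w/2$. There is a single linear budget on the probability simplex in $\mathbb R^3$ under which every admissible policy has worst-case regret at least $(w/2)^{2/3}/32$.*

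For $d=3$ and $m=1$, the minimax regret at horizons $w$, $3w/2$ and $2w$ is therefore of order $\sqrt w$, $w^{2/3}$ and $\sqrt w$, up to logarithms. Appendix D proves the results of this section.

## 7 Conclusion

For budget constraints, the time needed to change plans overstates the reward lost in doing so. That loss is governed by the number of budgets. For a fixed number of budgets, the window length affects the rate only through misalignment with the horizon, which can raise the regret from $\sqrt T$ to $T^{2/3}$ and no further.

# Supplementary Materials

## A Limitations and Extensions

The algorithms work with a finite net of feasible windows, and we do not claim that they are computationally efficient. They need the horizon, known deterministic costs and a free action. At misaligned horizons, the dependence on $d$ and $m$ is shown to be tight only for $m=\Theta(d)$. For $m=1$, we determine the worst exponent over window lengths, but not the rate at every misaligned pair $(w,T)$.

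## B Proofs for Section 4: Geometry

### B.1 Proof of Theorem 4.1

By cyclic invariance, repeating any $u\in\mathcal C$ is feasible. Hence $V_T\ge\sup\Phi$.

Conversely, split a feasible trajectory as $a_0b_1a_1\cdots b_qa_q$, with $|a_i|=r$ and $|b_i|=\bar r$. The word $a_{i-1}b_i$ is one of its windows, and $a_ib_i$ is a cyclic shift of one. Both lie in $\mathcal C$. We have
$$f(a_0b_1\cdots b_qa_q)=\sum_{i=1}^q\frac{(q+1-i)\,\Phi(a_{i-1}b_i)+i\,\Phi(a_ib_i)}{q(q+1)},$$
because each $a_i$ receives total weight $1/(q+1)$ and each $b_i$ receives total weight $1/q$. The weights sum to one, so $V_T\le\sup\Phi$.

Finally, $\Phi(ab)=\frac Twf(ab)+\frac{\bar r}wf(a)-\frac rwf(b)$. The last two terms sum to at most $2r\bar r/w\le2\min\{r,\bar r\}$. ∎

### B.2 Proof of Theorem 4.2

We use the following theorem of Banaszczyk (2012), stated as Theorem 1.1 in Bansal et al. (2021). *For any sequence of $n$ vectors in the Euclidean unit ball of $\mathbb R^k$, there are signs under which every signed prefix sum has $\ell_\infty$ norm $O(\sqrt{\log(2nk)})$.*

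**Lemma B.1 (Ordering).** *There is a universal $C_0\ge2$ with the following property. Any $v_1,\dots,v_n\in\mathbb R^k$ of Euclidean norm at most $\rho$ can be ordered so that every interval $I$ of positions satisfies*
$$\Big\|\sum_{i\in I}v_i-\frac{|I|}n\sum_{i=1}^nv_i\Big\|_\infty\le C_0\rho\sqrt{\log(2nk)}.$$

*Proof.* We follow Chobanyan. Center the vectors, and choose an order minimizing the largest $\ell_\infty$ norm $E$ of a prefix sum $S_t$. Choose signs whose signed prefix sums $S_t'$ have norm at most $E'=O(\rho\sqrt{\log(2nk)})$. List the positively signed vectors in order, followed by the others in reverse order. Each new prefix sum equals $(S_t+S'_t)/2$ or $-(S_t-S_t')/2$ for some $t$. Minimality gives $E\le(E+E')/2$, so $E\le E'$. An interval is a difference of two prefixes. ∎

**Lemma B.2 (Rounding).** *Let $\nu=d+m+1$. For every word $u$ and weights $y_i\in[0,1]$, there is a subsequence $v$ of $u$ with*
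$$\sum_iy_i-\nu\le|v|\le\sum_iy_i,\qquad g(v)\le\sum_iy_ig(u_i),\qquad \Big\|\phi(v)-\sum_iy_iu_i\Big\|_2\le\nu .$$

*Proof.* Consider the polytope of vectors $y'\in[0,1]^{|u|}$ that give the same value of $\sum_iy'_i(1,u_i,g(u_i))$ as $y$. A vertex has at most $\nu$ fractional coordinates. Keep the letters whose coordinate is one. ∎

We write $u^{[\lambda]}$ for this subsequence when all weights equal $\lambda$. Below, division of vectors is coordinatewise, and resources that no letter under consideration uses are ignored.

**Lemma B.3 (Reserve).** *Let $\mathcal A$ be a nonempty finite family of words and let $s\ge1$ be an integer. Let $\Sigma$ be the convex hull of the costs $g(R)$, where $R$ ranges over subsequences of at most $s$ letters of words in $\mathcal A$. There is $\sigma\in\Sigma$ such that each word in $\mathcal A$ has fewer than $s$ letters $x$ with $\|g(x)/\sigma\|_1>m/s$.*

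We call these letters *heavy*.

*Proof.* Let $\sigma$ maximize $\sum_j\log\sigma_j$ over $\Sigma$. First-order optimality gives $\|\sigma'/\sigma\|_1\le m$ for every $\sigma'\in\Sigma$. The total cost of $s$ heavy letters from one word would violate this inequality. ∎

**Lemma B.4 (Pacing).** *Every word $u$ of length $n\le T$ can be reordered so that, after $O(m\Lambda^2)$ letters are dropped, each prefix and suffix of length $t$ costs at most $(t/n)g(u)$.*

*Proof.* Set
$$K=\lfloor\log_2n\rfloor,\qquad E=C_0\sqrt{(K+1)\log\big(2n(m+1)(K+1)\big)}=O(\Lambda),\qquad s=\lceil2mE\rceil .$$
For $k=0,\dots,K$, apply Lemma B.3 to $\{u\}$ with $s_k=2^ks$, obtaining $\sigma^k$.

We can write $\sigma^k=\sum_iy_ig(u_i)$ with $y\in[0,1]^n$ and $\sum_iy_i\le s_k$. By the vertex argument of Lemma B.2, we may take $y$ to have at most $m+1$ fractional coordinates. Let $R_k$ consist of the support of $y$ and the positions of the heavy letters. Then
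$$|R_k|\le3s_k,\qquad \sum_{i\in R_k}g(u_i)\ge\sigma^k,\qquad \|g(u_i)/\sigma^k\|_1\le m/s_k\quad(i\notin R_k).$$

Apply Lemma B.1 to the vectors
$$v_i=\Big(\mathbf 1\{i\in R_k\},\ \mathbf 1\{i\notin R_k\}\frac{s_k}m\frac{g(u_i)}{\sigma^k}\Big)_{k=0}^K .$$
Their norms are at most $\sqrt{K+1}$, so every interval has error at most $E$. In the resulting order, for each $k$, drop the letters of $R_k$ among the first and last $\lfloor2^{-k}n\rfloor$ positions. The indicator coordinate shows that this drops at most $2(3s+E)$ letters for each $k$. The total is $O(m\Lambda^2)$.

Consider a prefix or suffix of length $t\in(2^{-k-1}n,2^{-k}n]$. All its letters from $R_k$ were dropped, so its cost is at most
$$\frac tn\big(g(u)-\sigma^k\big)+\frac{Em}{s_k}\sigma^k .$$
Since $Em/s_k\le2^{-k-1}<t/n$, this is at most $(t/n)g(u)$. ∎

*Proof of Theorem 4.2.* Let $v$ and $v'$ be paced. A window crossing their junction is a suffix of $v$ followed by a prefix of $v'$. The two lengths sum to $w$, so the window costs at most $B$. The prefix and suffix conditions for $vv'$ also follow by addition.

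Now write $N=kw+n$ with $0\le n<w$. Let $\hat u$ be the reordering of $u$ from Lemma B.4, and let $u^\circ$ be its version after the drops. For the first $kw$ letters, use the empty word if $k=0$, use $u^\circ$ if $k=1$, and use $u^\circ\hat u\cdots\hat u\,u^\circ$ otherwise. Every window costs no more than a cyclic shift of $\hat u$, and the two ends satisfy Lemma B.4. This word is therefore paced.

For the last $n$ letters, pad $u^{[n/w]}$ with $\bot$ to length $n$ and apply Lemma B.4. Its cost is at most $nB/w$, so it too is paced.

The total error in $\phi$ is at most $2\nu+O(m\Lambda^2)$. It is also at most $6w$, since only two full blocks and the remainder contribute. ∎

## C Proofs for Section 5: Reachability and Learning

Both algorithms start from a finite set of plans $\mathcal A_1\subseteq\mathcal C$ that approximates every feasible window to within $1/T$ in each letter. Such a set exists because $\mathcal C$ is bounded. Restricting to it lowers either benchmark in Theorem 4.1 by at most one.

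Both algorithms sum rewards over disjoint groups of rounds, each fixed before its first round. Apply the sub-Gaussian tail bound and a union bound over that first round. With probability at least $1-1/T$, every group $I$ satisfies $|\sum_{t\in I}\eta_t|\le2\sqrt{|I|\Lambda}$. On this event, groups of total size at most $n$ satisfy
$$\Big(\sum_i\Big(\sum_{t\in I_i}\eta_t\Big)^2\Big)^{1/2}\le2\sqrt{n\Lambda}.\tag{2}$$
We work on this event. Its complement adds at most $2$ to the regret, and feasibility does not depend on it.

To *eliminate at accuracy $\varepsilon$* is to remove the plans whose estimate is more than $2\varepsilon$ below the largest estimate. If all estimates are $\varepsilon$-accurate, the best plan survives and every survivor has gap at most $4\varepsilon$.

### C.1 Proof of Theorem 5.1

**Lemma C.1 (Volumetric spanner).** *Every nonempty finite $S\subset\mathbb R^d$ contains $v_1,\dots,v_{2d}$, with repetition allowed, such that each $v\in S$ equals $\sum_ic_i(v)v_i$ with $\|c(v)\|_2\le1$.*

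*Proof.* Work in the span of $S$, and choose the vectors to maximize $\det W$, where $W=\sum_iv_iv_i^\top$. For $v\in S$, put $W'=W+vv^\top$. The $2d+1$ leverage scores with respect to $W'$ sum to at most $d$, so one is at most $1/2$. Removing that vector leaves determinant at least $\frac12\det W'$. Maximality gives $1+v^\top W^{-1}v=\det W'/\det W\le2$. Take $c_i(v)=v_i^\top W^{-1}v$. ∎

Put $\kappa=d^2+\min\{m,w\}\min\{d,q\}$. If $\kappa\ge T/2$ or $T<20d$, then $\Psi=\Omega(T)$ and playing $\bot$ suffices. Assume that neither holds.

Let $z(u)=\phi(u)/w$ and $\rho^\star=\max_{u\in\mathcal A_1}\langle\theta^\star,z(u)\rangle$. The *gap* of a plan is $\rho^\star-\langle\theta^\star,z(u)\rangle$. The *loss* of a word $v$ is $|v|\rho^\star-f(v)$.

**Lemma C.2 (One phase).** *Let $n=2dN\le T/10$ with $N$ a positive integer, and let $\mathcal A\subseteq\mathcal A_1$ be nonempty. There is a paced word of length at most $5n$, depending only on $\mathcal A$ and $n$, with two properties.*

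1. *If all gaps in $\mathcal A$ are at most $\Delta$, its loss is at most $5n\Delta+\widetilde O(\kappa)$.*
2. *Under (2), its rewards determine $\langle\theta^\star,z(u)\rangle$ for all $u\in\mathcal A$ to a known accuracy $\varepsilon_n=\widetilde O(d/\sqrt n+\kappa/n)$.*

*Proof.* **Case 1: $q>d$ or $w\le2$.** Here $d\mu=\widetilde O(\kappa)$. Apply Lemma C.1 to the vectors $\phi(P_N(u))$, $u\in\mathcal A$, and play the $2d$ selected words in succession. By Theorem 4.2, the result is paced and has loss at most $n\Delta+2d\mu$.

Let $S_i$ be the total observed reward of the $i$th word. Estimate the value of $u$ by $N^{-1}\sum_ic_iS_i$, where $c$ is its coefficient vector. The error is at most $(2\sqrt{n\Lambda}+\mu)/N$, as required.

**Case 2: $q\le d$ and $w\ge3$.** Since $\kappa<T/2\le qw$, we have $m<w$ and $\kappa=d^2+mq$. Also $N\le w$. Set
$$\ell=\min\{n,\lfloor w/3\rfloor\},\qquad E=C_0\sqrt{2\log\big(4dw(m+2d^2)\big)},\qquad s=\lceil Emw/\ell\rceil .$$
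Then $n/\ell\le10q$ and $s/w\le2Em/\ell$. Obtain $\sigma$ from Lemma B.3 applied to $\mathcal A$ and $s$.

*Interleaving.* Let $\tilde u$ be $u$ with its heavy letters dropped. Then
$$\|z(\tilde u)-z(u)\|_2\le2s/w=\widetilde O(mq/n).\tag{3}$$
Apply Lemma C.1 to the vectors $z(\tilde u)$, selecting $\tilde u^1,\dots,\tilde u^{2d}$. To each letter $x$ of $\tilde u^i$, attach the vector
$$\Big(\frac sm\frac{g(x)}\sigma,\ e_i\otimes x\Big)\in\mathbb R^{m+2d^2},$$
whose norm is at most $\sqrt2$. Order all $2dw$ letters by Lemma B.1 and keep the first $n$. Every interval $I$ of the kept word costs at most
$$\frac{|I|}wB+\frac{Em}s\sigma\le\frac{|I|}wB+\frac\ell w\sigma.\tag{4}$$
The kept letters from $\tilde u^i$ sum to within $E\sqrt d$ of $Nz(\tilde u^i)$. By (3), the kept word has loss at most $n\Delta+\widetilde O(mq+d^{3/2})$.

*A buffer.* Write $\sigma=\sum_k\omega_kg(R_k)$ as a convex combination, where $R_k$ consists of at most $s$ letters of a plan $v^k\in\mathcal A$. Drop $R_k$ from $v^k$, and give each of the $w$ resulting letters weight $\omega_k\ell/w$. Together these letters have total weight $\ell$ and weighted cost at most $(\ell/w)(B-\sigma)$. Their weighted sum is within $2s\ell/w\le4Em$ of $\ell\sum_k\omega_kz(v^k)$.

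Round by Lemma B.2, pad to length $\ell$, and apply Lemma B.4. This gives a paced word $y$ with loss at most $\ell\Delta+\widetilde O(d+m)$ and
$$g(y)\le\frac\ell w(B-\sigma).\tag{5}$$

*Assembly.* Cut the kept word into $\lceil n/\ell\rceil\le2n/\ell\le20q$ pieces of length at most $\ell$. Replace each piece $v$ by $yvy$, which has length at most $w$. Any prefix or suffix of $yvy$ that meets $v$ contains a whole copy of $y$. By (4) and (5), $yvy$ is paced.

The concatenation of these words is paced and has length at most $5n$. Its loss is at most $5n\Delta+\widetilde O(q(d+m)+d^{3/2})$. Since $q\le d$, property 1 follows.

*Estimation.* Let $S_i$ be the total observed reward of the kept letters from $\tilde u^i$, and again use $N^{-1}\sum_ic_iS_i$. By (2), (3) and Cauchy–Schwarz, the error is at most
$$\frac{2\sqrt{n\Lambda}+\sqrt{2d}\,E\sqrt d}N+\frac{2s}w=\widetilde O\Big(\frac d{\sqrt n}+\frac{d^2+mq}n\Big).\qquad∎$$

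*Proof of Theorem 5.1.* For $n=2d,4d,8d,\dots$, while $n\le T/10$, play the word of Lemma C.2 for the surviving plans and eliminate at accuracy $\varepsilon_n$. These phases use at most $T$ rounds. Fill the remaining $T'$ rounds with $P_{T'}(u)$ for any survivor $u$. The whole trajectory is paced and hence feasible.

The first phase has loss $\widetilde O(\kappa)$. Each later phase has loss at most
$$20n\varepsilon_{n/2}+\widetilde O(\kappa)=\widetilde O(d\sqrt n+\kappa).$$
The last phase has $n>T/20$, so the final word has loss at most $4T\varepsilon_n+\mu=\widetilde O(d\sqrt T+\kappa)$. There are $O(\Lambda)$ phases, and $d^2\le d\sqrt T\le T$. The total loss is therefore $\widetilde O(\Psi)$. Theorem 4.1 gives $V_T\le T\rho^\star+1+2\min\{r,\bar r\}$, which completes the proof. ∎

### C.2 Proof of Theorem 5.2

Theorem 24.2 of Lattimore and Szepesvári (2020) concerns the unit ball in dimension $d'\le2T$ with standard Gaussian noise. It states that every policy has regret at least $d'\sqrt T/(16\sqrt3)$ for some parameter of squared norm $d'^2/(48T)$. Taking $g=0$ and $d'=\min\{d,\lfloor\sqrt T\rfloor\}$ gives $\mathfrak R=\Omega(\min\{T,d\sqrt T\})$.

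Let $L=\lceil\log_2(d-1)\rceil$. If $m<2L$, this bound already proves the claim. Otherwise put $k=\min\{w,\lfloor m/(2L)\rfloor\}\ge\min\{m,w\}/(4L)$.

The actions are $\bot=0$ and
$$x_{c,j}=\tfrac12e_c+\tfrac j{2k}e_d,\qquad 1\le c\le d-1,\quad1\le j\le k .$$
Give each class $c$ a distinct binary code $(c_1,\dots,c_L)$. There are $2kL\le m$ resources $(j,i,\epsilon)$, with $j\le k$, $i\le L$ and $\epsilon\in\{0,1\}$, each of budget one. Action $x_{c,j'}$ consumes $1/k$ of resource $(j,i,\epsilon)$ if $c_i\ne\epsilon$. It consumes $\mathbf 1\{j'=j\}$ otherwise.

One copy of $x_{c,j}$ exhausts all the resources $(j,i,c_i)$. It therefore excludes from its window both a second copy and every action of another class. Conversely, the $k$ actions of one class fit in a window together.

Take $\theta^\star=e_c$ with no noise. Each of the $q$ disjoint windows earns at most $k/2$, and the remainder earns at most $\min\{r,k\}/2$. A periodic trajectory attains all these bounds.

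Let $n=\min\{q,\lfloor(d-1)/2\rfloor\}\ge\min\{d,q\}/4$. When every observed reward is zero, the policy tries at most $n$ classes in its first $n$ windows. Some class $c$ is then untried with probability at least $1/2$. This probability is the same under $\theta^\star=e_c$, because all rewards are zero until class $c$ is tried. The regret is thus at least $nk/4$. Combining the two lower bounds proves the theorem. ∎

## D Proofs for Section 6: Commitment

The lower bounds use standard Gaussian noise and the following consequence of Pinsker's inequality. If $L_1,L_2\ge0$, $L_1+L_2\ge G$ pointwise, and $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le1/2$, then
$$\mathbb E_1L_1+\mathbb E_2L_2\ge G\big(1-\mathrm{TV}(\mathbb P_1,\mathbb P_2)\big)\ge G/2.\tag{6}$$
Functions of actions are extended to words by summation.

### D.1 Proof of Theorem 6.1

We may assume $r\ge1$. Put $H=r\bar r/w\ge\frac12\min\{r,\bar r\}$ and $\gamma=1/8$.

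**One copy.** An action is $(\alpha_1,\alpha_2,\beta_1,\beta_2)\in\mathbb R^4_+$ with idle share $o=1-\alpha_1-\alpha_2-\beta_1-\beta_2\ge0$. For $j=1,2$, define
$$h_j=\frac{\bar r}w\alpha_j-\frac rw\beta_j-o,\qquad g_j=1+h_j,\qquad B_j=w .$$
The costs are linear, nonnegative, and zero at the origin. A window $u$ is feasible exactly when $h_1(u)\le0$ and $h_2(u)\le0$.

Choose $\delta_a,\delta_b\ge0$ with $G:=q(r\delta_a+\bar r\delta_b)\le\gamma H$. Under hypothesis $\xi\in\{1,2\}$, put $j=3-\xi$ and let the mean reward be
$$f_\xi=\gamma(3+h_1+h_2-o)-\delta_a\alpha_j-\delta_b\beta_j .$$
This is a linear function. Its four coefficients lie in $[0,1/2]$, so its parameter $\theta_\xi$ has norm at most one.

Play the vertex $\alpha_\xi=1$ for $r$ rounds and the vertex $\beta_\xi=1$ for $\bar r$ rounds, and repeat. This trajectory is feasible and earns $\gamma(3T+H)$.

**The first $r$ rounds bound the regret.** Split any feasible trajectory as $x=a_0b_1a_1\cdots b_qa_q$, as in Appendix B.1. Define
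$$U_j=h_j(a_0),\qquad S_j=-\sum_{i=1}^qh_j(b_ia_i)\ge0,\qquad Z=H-U_1-U_2 .$$
Every action satisfies $\bar r/w-h_1-h_2\ge\beta_1+\beta_2$, so
$$Z\ge\beta_1(a_0)+\beta_2(a_0)\ge0.\tag{7}$$
With $j=3-\xi$, the regret of $x$ is at least
$$\gamma\big(Z+S_1+S_2+o(x)\big)+\delta_a\alpha_j(x)+\delta_b\beta_j(x).\tag{8}$$

Feasibility gives $-h_j(b_i)\ge h_j(a_{i-1})$, and hence $h_j(a_i)\ge h_j(a_{i-1})+h_j(b_ia_i)$. Each $h_j(b_ia_i)$ is nonpositive. By induction, for every $i\ge1$,
$$h_j(a_i)\ge U_j-S_j,\qquad -h_j(b_i)\ge U_j-S_j .$$
Substitute the definition of $h_j$ and sum over $i=1,\dots,q$. This gives
$$\alpha_j(x)\ge\frac{qr}H(U_j-S_j),\qquad\beta_j(x)\ge\frac{q\bar r}H\big(U_j-S_j-o(x)\big).$$
The last two terms of (8) are also nonnegative, so their sum is at least $(G/H)(U_j^+-S_j-o(x))$. Since $G/H\le\gamma$, the regret is at least
$$L_\xi:=\gamma Z+\frac GHU_{3-\xi}^+ .$$
Both $L_1$ and $L_2$ are nonnegative functions of the first $r$ actions. Moreover,
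$$L_1+L_2\ge\frac GH(Z+U_1+U_2)=G.$$

**Many copies.** Take $p$ copies, each with its own two resources. Use actions $p^{-1/2}(x^1,\dots,x^p)$ and parameters $p^{-1/2}(\theta_{\xi_1},\dots,\theta_{\xi_p})$. The mean reward is the average of the copies' rewards. The regret is therefore at least the average of their bounds $L_{\xi_i}$.

Fix one copy and the hypotheses of all the others. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of the first $r$ rounds under its two hypotheses. We show that $\mathbb E_1L_1+\mathbb E_2L_2\ge G/2$ for each of the following choices.

*Choice 1: $\delta_b=0$ and $G=\min\{\gamma H,\ pq\sqrt r\}$.* The mean rewards differ by at most $\delta_a/p$ per round. Thus
$$\mathrm{KL}\le\frac{r\delta_a^2}{2p^2}=\frac{G^2}{2p^2q^2r}\le\frac12,$$
and (6) applies.

*Choice 2: $\delta_a=0$ and $G=\min\{\gamma H,\ \frac12(pq\bar r)^{2/3}\}$.* If $\mathbb E_1L_1\ge G/2$, there is nothing to prove. Otherwise $\mathbb E_1Z\le4G$. The mean rewards differ by $\delta_b|\beta_1-\beta_2|/p$, so (7) gives
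$$\mathrm{KL}\le\frac{\delta_b^2}{2p^2}\,\mathbb E_1Z\le\frac{2G^3}{(pq\bar r)^2}\le\frac12,$$
and (6) applies again.

Averaging over the copies and over all $2^p$ parameters gives $\mathfrak R\ge G/4$ for either choice. Hence
$$\mathfrak R=\Omega\big(\min\{r,\ \bar r,\ pq\sqrt r+(pq\bar r)^{2/3}\}\big).$$
This is $\Omega(\Xi_p)$, because $\sqrt w\le\sqrt r+\sqrt{\bar r}$ and $\min\{\bar r,pq\sqrt{\bar r}\}\le(pq\bar r)^{2/3}$. The comparison trajectories use only vertices, so the proof also applies to the vertex set. ∎

### D.2 Proof of Theorem 6.2

**The algorithm.** Set
$$K=\lceil\log_2w\rceil,\qquad s=\frac{(dq\bar r)^{2/3}+\nu^2}d,\qquad\lambda_k=\frac{2^{k-K}}{8d},\qquad\lambda_k'=\min\{\lambda_k,\ s/\bar r\}.$$
In phase $k=1,\dots,K$, assign to each surviving plan $u=ab$ the vector
$$\psi_k(u)=\frac{q+1}{\lambda_k}\phi\big(a^{[\lambda_k]}\big)+\frac q{\lambda_k'}\phi\big(b^{[\lambda_k']}\big).$$
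The phase has three steps.

1. Select $2d$ plans by applying Lemma C.1 to these vectors.
2. For each selected plan, play $a^{[\lambda_k]}$ and $b^{[\lambda'_k]}$. Append $b^{[\lambda_k-\lambda_k']}$ to a queue.
3. Let $S_i$ and $S_i'$ be the two observed reward totals of the $i$th selected plan. Estimate $\Phi(u)$ by $\sum_ic_i\big((q+1)S_i/\lambda_k+qS_i'/\lambda'_k\big)$, where $c$ is the coefficient vector of $\psi_k(u)$. Eliminate at the accuracy $\varepsilon_k$ defined below.

After phase $K$, choose a survivor $ab$ and put $\lambda_*=1-2d\sum_k\lambda_k\in[1/2,1]$. Play $a^{[\lambda_*]}$, then the queue, then $b^{[\lambda_*]}$. Pad with $\bot$ to length $w$. Call this first window $v$, and repeat it until round $T$.

**Feasibility.** The window is assembled from $J=2dK+1$ plans $u^j=a^jb^j$. Their weights $\omega_j\in\{\lambda_1,\dots,\lambda_K,\lambda_*\}$ sum to one. By Lemma B.2, plan $j$ contributes length at most $\omega_jw$ and cost at most $\omega_jB$. Thus the construction fits in $w$ rounds and $v\in\mathcal C$. Its repetition is feasible and earns $\Phi(v)=qf(v)+f(v_1\cdots v_r)$.

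**Assembly error.** There are at most $3J$ rounded subsequences and at most $3J\nu$ padding letters. Hence
$$f(v)\ge\sum_j\omega_jf(u^j)-6J\nu .$$
The letters taken from the words $a^j$ number between $r-J\nu$ and $r$. They earn at least $\sum_j\omega_jf(a^j)-J\nu$. At most $Js$ other letters precede the last of them. So at most $Js$ of them lie beyond position $r$, and at most $J(s+\nu)$ of the first $r$ positions hold other letters. Therefore
$$\Phi(v)\ge\sum_j\omega_j\Phi(u^j)-6qJ\nu-2J(s+\nu).\tag{9}$$

**Estimation error.** By (2) and Lemma B.2, the error in phase $k$ is at most
$$\varepsilon_k:=\frac{q+1}{\lambda_k}\Big(2\sqrt{2d\lambda_kr\Lambda}+\nu\Big)+\frac q{\lambda'_k}\Big(2\sqrt{2d\lambda_k'\bar r\Lambda}+\nu\Big).$$
We have $1/\lambda_k'\le1/\lambda_k+\bar r/s$. The choice of $s$ gives $\nu/s\le\sqrt{d/s}$ and $q\bar r\sqrt{d/s}\le(dq\bar r)^{2/3}$. It follows that
$$\varepsilon_k=\widetilde O\Big(q\sqrt{dw/\lambda_k}+q\nu/\lambda_k+(dq\bar r)^{2/3}\Big).$$

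Measure gaps by $\Phi$. The plans of phase 1 have total weight at most $1/(2w)$ and gaps at most $2T$. The plans of phase $k\ge2$ have gaps at most $4\varepsilon_{k-1}$, and the final plan has gap at most $4\varepsilon_K$. Since $\lambda_k=2\lambda_{k-1}$ and $\lambda_K=1/(8d)$, the weighted sum of the gaps is at most
$$2q+\sum_{k=2}^K8d\lambda_k\varepsilon_{k-1}+4\varepsilon_K=\widetilde O\big(dq\sqrt w+dq\nu+(dq\bar r)^{2/3}\big).$$
Combine this with (9), with $Js=\widetilde O((dq\bar r)^{2/3}+\nu^2)$, and with the identity $V_T=\sup\Phi$. ∎

### D.3 Proof of Corollary 6.3

The lower bound follows from Theorem 6.1 and the first paragraph of Appendix C.2.

For the upper bound, we may assume $d^2\le T$. Then $\Psi=O(d\sqrt T)$. If $\Xi_d=\min\{r,\bar r\}$, apply Theorem 5.1. Otherwise $dq\sqrt w<w$, so $d<\sqrt w$ and $q(d+m)^2=O(dq\sqrt w)$. Theorem 6.2 then gives regret $\widetilde O(\Xi_d)$.

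The bound on $\Xi_d$ follows from $q\bar r\le T$ and $\min\{w,dT/\sqrt w\}\le(dT)^{2/3}$. When $w/4\le r\le3w/4$, we have $\min\{r,\bar r\}\ge w/4$ and $q\bar r\ge T/8$, so this order is attained. ∎

### D.4 Proof of Proposition 6.4

Write actions as $(\alpha,1-\alpha-\beta,\beta)$. Take cost coefficients $(2,1,0)$ and budget $w$. A window $u$ is then feasible exactly when $\alpha(u)\le\beta(u)$. Let $r=w/2$, $\delta=r^{-1/3}/8$ and $\theta_\pm=(3/4,\ 1/2,\ \pm\delta)$.

Split a feasible trajectory into thirds as $x=a_0ba_1$. Define the nonnegative quantities
$$S_0=(\beta-\alpha)(a_0b),\qquad S_1=(\beta-\alpha)(ba_1),\qquad Z=S_0+S_1+\alpha(b)+\beta(a_0)+\beta(a_1).$$
Direct substitution shows that $x$ earns $T/2-Z/4\pm\delta\beta(x)$. Also,
$$\beta(x)=\alpha(a_0)+\alpha(b)+S_0+\beta(a_1)\in\big[\alpha(a_0),\ \alpha(a_0)+Z\big].$$

Playing $e_2$ throughout earns $T/2$. Playing $e_1,e_3,e_1$ on the three thirds earns $T/2\pm\delta r$. Both trajectories are feasible. Since $\delta\le1/8$, the regrets under $\theta_+$ and $\theta_-$ are at least
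$$L_+=\tfrac18\beta(a_0)+\delta\big(r-\alpha(a_0)\big),\qquad L_-=\tfrac18\beta(a_0)+\delta\alpha(a_0).$$
These are nonnegative, depend only on the first $r$ actions, and sum to at least $\delta r$.

If $\mathbb E_+L_+\ge\delta r/2$, the claim follows. Otherwise $\mathbb E_+\beta(a_0)\le4\delta r$. The divergence over the first $r$ rounds is then at most $2\delta^2\,\mathbb E_+\beta(a_0)\le8\delta^3r<1/2$. By (6), one of the two regrets is at least $\delta r/4=r^{2/3}/32$. ∎
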